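# Extremality of the Wigner Surmise for Chiral Random Matrices with Convex Potential and Repulsive Hard Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first Dirac eigenvalue in chiral Random Matrix Theory is well approximated by a two-eigenvalue calculation with a fitted scale. We show that this surmise solves an extremal problem. Consider real eigenvalues with Dyson index $\beta>0$ and hard-edge exponent $d>0$. For every size $N\geq2$, every convex potential and every choice of scale, the ratio of the true density to the surmise is unimodal. The same holds in the microscopic limit. Hence the surmise is the broadest first-eigenvalue distribution in this class, which includes massive flavours. Sharp bounds on the relative variance and on the gap probability follow. For square real Gaussian matrices, where $d=-1/2$, we prove the opposite ordering.

---

**1. *Motivation.*** Akemann, Bittner, Phillips and Shifrin [1] proposed to compute the smallest eigenvalue of chiral Random Matrix Theory (RMT) from a matrix of size $2\times(2+\nu)$. The overall scale is adjusted afterwards, either to the first moment or to the rise of the microscopic density at the origin. The agreement with $N=\infty$ is very close for small topology $\nu$, and in two cases it is exact.

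Since the scale is fitted, the remaining error is one of shape. We ask whether this error has a definite sign, and whether anything other than simplicity singles out $N=2$.

The large-$N$ distributions are now well understood. Explicit results are available in the classical symmetry classes [2], including $\beta=1$ at even $\nu$ [3], and the limit exists for all $\beta>0$ [4]. With a tuned scale the finite-size error is $O(N^{-2})$ for $\beta=2$ [5], and for all $\beta$ at integer exponent $d$ [6]; see [7] for recent expansions. Being asymptotic, these estimates do not fix the sign of the error at $N=2$.

The closest non-asymptotic work is that of Baslingker, Krishnapur and Madiman [8]. They showed that the ordered eigenvalues in a convex potential are log-concave and positively associated. Johnston [9] used log-concavity to bound eigenvalue gaps. For the first eigenvalue such arguments give a comparison with $N=1$, which we recall below.

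In this paper we obtain the optimal comparison for $N\ge2$, assuming $d>0$ and a convex potential. The extremal distribution is the surmise itself. A separate argument covers $d=-1/2$ at $\beta=1$. Together these determine the direction of the error in every Hermitian chiral ensemble treated in [1]. Complex eigenvalues are not considered here.

**2. *The bound from a single eigenvalue.*** We study $0<\lambda_1<\dots<\lambda_N$ with joint density proportional to

$$
\prod_{j=1}^N\lambda_j^{d}\,e^{-v(\lambda_j)}\prod_{i<j}(\lambda_j-\lambda_i)^\beta . \tag{1}
$$

By a *convex potential* we mean a convex function $v:(0,\infty)\to\mathbb R$ with $v(\lambda)\to\infty$ as $\lambda\to\infty$.

The Gaussian ensembles chGOE, chGUE and chGSE have $v(\lambda)=\lambda$ and $\beta=1,2,4$. With $N_f$ massless flavours, counted as in [1], the exponent is $d=\beta(\nu+1)/2-1+N_f$. A flavour of mass $m$ adds a positive multiple of $-\ln(\lambda+m^2)$ to $v$, which preserves convexity. The first Dirac eigenvalue is $y=\sqrt{\lambda_1}$.

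Let $f$ be the density of $\lambda_1$, and let $E(s)=\int_s^\infty f$ be the gap probability. For $v(\lambda)=\lambda$ we write $f_N$ and $E_N$. The corresponding quantities for the limit of $N\lambda_1$ [4] are $f_\infty$ and $E_\infty$. The surmise at scale $c>0$ is

$$
g_c(s)=c\,f_2(cs),\qquad f_2(s)\propto s^d e^{-2s}\int_0^\infty du\,u^\beta(u+s)^d e^{-u}. \tag{2}
$$

We call a function *unimodal* if it is first non-decreasing and then non-increasing. Either part may be absent.

For $d\geq0$, Eq. (1) divided by $\lambda_1^d$ is log-concave. By Prékopa's theorem, used as in [8], so is $f(s)/s^d$. The ratio $f(s)/(s^de^{-cs})$ is therefore unimodal for every $c$. This says that $f$ is narrower than the $N=1$ distribution, in the sense of Corollary 2 below.

Table I shows that this bound is not the whole story. In each row $N=2$ lies between $N=1$ and $N=\infty$, and the direction depends on the sign of $d$.

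| | $d$ | $N=1$ | $N=2$ | $N=\infty$ |
|---|---|---|---|---|
| chGOE, $\nu=0$ | $-1/2$ | 0.5708 | 0.5926 | 0.6018 |
| chGUE, $\nu=0$ | $0$ | 0.2732 | 0.2732 | 0.2732 |
| chGUE, $\nu=1$ | $1$ | 0.1318 | 0.1279 | 0.1258 |
| chGSE, $\nu=0$ | $1$ | 0.1318 | 0.1300 | 0.1292 |

*Table I: The relative variance $\mathrm{Var}(y)/\langle y\rangle^2$ at $N_f=0$. The last column uses the closed forms collected in [1].*

**3. *First eigenvalue versus the surmise.*** Our main result is the following.

**Theorem 1.** *Let $\beta>0$, $d>0$, $N\geq2$, and let $v$ be a convex potential. Then $f/g_c$ is unimodal for every $c>0$. This remains true if $f$ is the density of a non-degenerate weak limit of rescaled first eigenvalues of such ensembles at fixed $\beta,d$. In particular it holds for $f_\infty$.*

The proof occupies Sections 4 and 5. We first draw the consequences for the two ways of fixing the scale.

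**Corollary 2.** *Let $f$ be as in Theorem 1.*

*(a) Fix $c$ so that $\langle y\rangle$ is the same for $f$ and $g_c$. Then*

$$
\langle\Phi(y)\rangle_f\leq\langle\Phi(y)\rangle_{g_c} \tag{3}
$$

*for every convex $\Phi$ for which both sides are finite. In particular the surmise has the larger variance, strictly so unless $f=g_c$.*

*(b) If $c$ is such that $f(s)/g_c(s)\to1$ as $s\to0$, then $E(s)\leq E_2(cs)$ for all $s$.*

*Proof.* Put $G(s)=E(s)-E_2(cs)$, which vanishes at $0$ and at $\infty$. The set $\{f>g_c\}$ is an interval, so $G$ rises, falls and rises again. Hence $G(y^2)\geq0$ below some $y_0$ and $G(y^2)\leq0$ above it.

For (a) we use the cut criterion of [10]. Equal means give $\int_0^\infty G(y^2)\,dy=0$. The difference of the two sides of Eq. (3) is therefore

$$
\int_0^\infty dy\,\big(\Phi'(y)-\Phi'(y_0)\big)\,G(y^2)\leq0 .
$$

For $\Phi=y^2$ this vanishes only if $G\equiv0$.

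In (b), unimodality gives $f\geq g_c$ on an initial interval and $f\leq g_c$ beyond it. Thus $G\leq0$. ∎

The surmise belongs to the class being compared, so neither bound can be improved. For the Gaussian ensembles with $2<N\leq\infty$ and $d\neq0$ we never have $f=g_c$. At finite $N$ this follows from $f_N(s)\sim\mathrm{const}\cdot s^{Nd}e^{-Ns}$ at large $s$. At $N=\infty$, the expansion of $\ln E_\infty(s)$ contains a term proportional to $d\sqrt s$ [11], and that of $\ln E_2(s)$ does not.

It is convenient to work with the logarithmic slope and its derivative,

$$
Y(s)=d-\frac{sf'(s)}{f(s)},\qquad C(s)=sY'(s)-Y(s)=s^2\Big(\frac{Y}{s}\Big)'. \tag{4}
$$

We write $Y_N,C_N$ in the Gaussian case. Then

$$
s\,\partial_s\ln\frac{f(s)}{g_c(s)}=Y_2(cs)-Y(s). \tag{5}
$$

**Corollary 3.** *Let $\beta>0$, $d>0$, $N\geq2$ and $v(\lambda)=\lambda$. The ratio $f_N/g_c$ is non-increasing exactly when $c\leq(\beta N+d)/(2\beta+d)$. It is non-decreasing exactly when $c\geq N/2$. Moreover, for all $s$,*

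$$
E_2(Ns/2)\leq E_N(s)\leq E_2(c_Ns),\qquad c_N^{\,d+1}=\frac{\Gamma(\beta)\,\Gamma(\frac{\beta N}2+d+1)}{\Gamma(\frac{\beta N}2)\,\Gamma(\beta+d+1)}, \tag{6}
$$

*and both scales are optimal.*

*Proof.* We can differentiate $f_N$ at fixed $\lambda_j-s$ or at fixed $\lambda_j$. With averages conditioned on $\lambda_1=s$, this gives

$$
\frac{Y_N(s)}s=N-\Big\langle\sum_{j\geq2}\frac d{\lambda_j}\Big\rangle=1+\Big\langle\sum_{j\geq2}\frac\beta{\lambda_j-s}\Big\rangle .
$$

Whenever $\beta+d>0$, the averages of $\sum1/\lambda_j$ and $\sum1/(\lambda_j-s)$ have the same finite limit as $s\to0$, by dominated convergence. Therefore

$$
\lim_{s\to0}\frac{Y_N(s)}s=\frac{\beta N+d}{\beta+d},\qquad \lim_{s\to\infty}\frac{Y_N(s)}s=N. \tag{7}
$$

A unimodal function that starts by strictly decreasing is non-increasing. One that ends by strictly increasing is non-decreasing. Eqs. (5) and (7) thus give the two ranges of $c$, with the endpoints included by continuity. The choice $c=N/2$ yields the lower bound in Eq. (6).

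The Laguerre form of Selberg's integral shows that $\lim_{s\to0}f_N(s)/s^d$ equals $\Gamma(\frac{\beta N}2+d+1)/\Gamma(\frac{\beta N}2)$ times a factor independent of $N$. The upper bound is then Corollary 2(b). Optimality follows from $s\to\infty$ for the lower bound and from $s\to0$ for the upper bound. ∎

Letting $N\to\infty$ we obtain, for all $\beta,d>0$,

$$
E_2(s/2)\leq E_\infty(s)\leq E_2(\sigma s/2),\qquad \sigma=\beta\Big[\frac{\Gamma(\beta)}{\Gamma(\beta+d+1)}\Big]^{1/(d+1)}. \tag{8}
$$

The exact curve is trapped between two copies of the surmise, which merge as $d\to0$. For example, the chGUE at $\nu=1$ has $E_\infty(s)=e^{-s}I_0(2\sqrt s)$. At $s=1,2,4$ this equals $0.8386$, $0.5755$, $0.2070$. The upper bound gives $0.8397$, $0.5795$, $0.2137$.

At $d=0$ the surmise is exact for the Gaussian weight [1]. The only remaining classical case is the quenched chGOE at $\nu=0$, treated in Section 6.

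**Theorem 4.** *Let $\beta=1$, $d=-1/2$ and $v(\lambda)=\lambda$. For $2\leq N<M\leq\infty$ and every $c>0$, the ratio $f_N(s)/f_M(cs)$ is unimodal. In particular, the inequalities of Corollary 2 hold for $f=f_M$ in the reverse direction.*

**4. *Reduction to two eigenvalues.*** In this section and the next, $\beta,d>0$. For now we also assume that $v$ is smooth, with bounded derivatives of every order $\geq1$. This restriction is removed at the end of the section.

Integrating out $\lambda_3,\dots,\lambda_N$, we write the density of $(\lambda_1,\lambda_2)=(s,z)$ as

$$
s^dz^d(z-s)^\beta e^{-V(s,z)} .
$$

Substitute $\lambda_j=z+t_j$ in the integral. This shows that $V$ is smooth for $0<s<z$, and that

$$
\partial_sV=v'(s)+\Big\langle\sum_{j\geq3}\frac\beta{\lambda_j-s}\Big\rangle_{s,z}, \tag{9}
$$

$$
S\equiv(\partial_s+\partial_z)V=v'(s)+v'(z)+\Big\langle\sum_{j\geq3}\Big(v'(\lambda_j)-\frac d{\lambda_j}\Big)\Big\rangle_{s,z}. \tag{10}
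$$

Here the averages are conditioned on $(s,z)$. An integration by parts with $\sum_j\partial_{t_j}$ shows that $\partial_zV$ is given by Eq. (9), with $v'(z)$ and $\lambda_j-z$ in place of $v'(s)$ and $\lambda_j-s$. Since $\beta>0$, both derivatives extend continuously to $z=s$, where they agree.

The density (1) is log-supermodular on the ordered sector [8]. Its unordered factors depend on one variable each, and $\partial_i\partial_j\ln(\lambda_j-\lambda_i)>0$. We use Holley's inequality [12] in the following form. If two probability densities satisfy

$$
\rho_1(\xi)\rho_2(\eta)\leq\rho_1(\xi\wedge\eta)\rho_2(\xi\vee\eta)
$$

for all $\xi,\eta$, then every increasing function has at least as large a mean under $\rho_2$ as under $\rho_1$.

Thus the conditional law of $\lambda_3,\dots,\lambda_N$ increases stochastically with $s$ and with $z$. Since $v'(\lambda)-d/\lambda$ is increasing, Eqs. (9) and (10) imply two facts:

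- $\partial_sV$ is non-increasing in $z$.
- $S$ is non-decreasing in $s$ and in $z$.

At fixed $s$ both functions are bounded in $z$. For $\partial_sV$ this is because it lies between $v'(s)$ and its value at $z=s$.

Differentiating $f$ at fixed $z-s$ gives $Y(s)/s=\langle S(s,z)-d/z\rangle_s$. This average is over $z>s$, with weight $(z-s)^\beta z^de^{-V(s,z)}$.

Now increase $s$ at fixed $z$. Freezing the first argument of $S$ can only lower the average. The weight, extended by zero, is absolutely continuous in $s$, with an integrable derivative. Taking the right derivative we find

$$
\Big(\frac Ys\Big)'\geq\mathrm{Cov}_s\Big(\frac\beta{z-s}+\partial_sV,\ \frac dz-S\Big). \tag{11}
$$

For the surmise $S=2$ is constant, and equality holds.

At fixed $s$ we put $z=s(1+x)$ and define

$$
k=s\,\partial_sV\big|_{z=s},\qquad\varphi(x)=k-s\,\partial_sV(s,z),\qquad\psi(x)=sS(s,z)-2k .
$$

Then $s\,\partial_zV=k+\varphi+\psi$, so that $x>0$ has the density

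$$
p(x)\propto x^\beta(1+x)^d\exp\Big[-\int_0^x(k+\varphi+\psi)\Big]. \tag{12}
$$

We call a triple $(k,\varphi,\psi)$ *admissible* if it has the following properties, all of which hold here:

- $k$ is real, and Eq. (12) is normalisable.
- $\varphi$ and $\psi$ are bounded, continuous and non-decreasing on $[0,\infty)$, and are $C^1$ for $x>0$.
- $\varphi(0)=\psi(0)=0$.

For any admissible triple we set

$$
a=\frac\beta x,\qquad b=\frac d{1+x},\qquad A=a-\varphi,\qquad B=b-\psi .
$$

Then $p'/p=A+B-k$. The density $p$ is log-concave and vanishes at $0$ and $\infty$, so $\langle A+B\rangle=k$. We define

$$
\mathcal Y=2k-\langle B\rangle=k+\langle A\rangle,\qquad\mathcal C=\mathrm{Cov}(A,B). \tag{13}
$$

In this notation we have shown that $Y(s)=\mathcal Y$ and $C(s)\geq\mathcal C$. Also $\mathcal C\geq0$, because $A$ and $B$ both decrease.

The surmise at the point $s=t$ corresponds to the triple $(t,0,0)$. We denote its density by $p_t$. Thus

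$$
Y_2(t)=t+\langle a\rangle_t,\qquad C_2(t)=\mathrm{Cov}_t(a,b),\qquad \langle a\rangle_t=t-\langle b\rangle_t . \tag{14}
$$

Both $\langle a\rangle_t$ and $Y_2(t)$ increase continuously from $0$ to $\infty$, and $tY_2'=Y_2+C_2>0$.

The main step says that, at a given slope, the surmise has the least curvature.

**Lemma 5.** *The function $C_2$ is non-decreasing. For every admissible triple with $\mathcal Y>0$ there is a $t>0$ such that $\mathcal Y\leq Y_2(t)$ and $\mathcal C\geq C_2(t)$.*

*Proof of Theorem 1, given Lemma 5.* Since $C\geq0$, the function $Y/s$ is non-decreasing. Hence $f$ is log-concave, and $\{Y>0\}$ is a half-line.

On this half-line define $\tau(s)$ by $Y(s)=Y_2(\tau(s))$. The $t$ of Lemma 5 satisfies $t\geq\tau(s)$, so $C(s)\geq C_2(\tau(s))$. Differentiating the definition of $\tau$ gives

$$
\frac{s\tau'}\tau=\frac{Y+C}{Y+C_2(\tau)}\geq1 .
$$

So $\tau(s)/s$ is non-decreasing. The right-hand side of Eq. (5) is positive where $Y\leq0$. Elsewhere it has the sign of $c-\tau(s)/s$. This proves unimodality for smooth $v$.

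Unimodality of a function $r$ is equivalent to $r(s_2)\geq\min(r(s_1),r(s_3))$ for all $s_1<s_2<s_3$. It therefore survives pointwise limits.

Given a general convex potential, replace it by supporting lines outside $[1/n,n]$ and mollify with a symmetric kernel of shrinking width. The resulting potentials are of the smooth type used above and converge pointwise to $v$. For large $n$ they share a lower bound $\epsilon\lambda-K$ with $\epsilon>0$. Their densities $f$ converge pointwise by dominated convergence.

Finally, if log-concave laws on the line converge weakly to a non-degenerate law, their densities converge pointwise, except possibly at the ends of the limiting support [13]. This proves the statement about limits. ∎

**5. *Comparison in one variable.*** We prove Lemma 5 using two tools. The first is a variational formula for $\mathcal C$, in the spirit of [14,15].

**Lemma 6.** *For an admissible triple,*

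$$
\mathcal C=\min_X\big\langle\,|A'|X^2+|B'|(1-X)^2+X'^2\,\big\rangle, \tag{15}
$$

*where $X\in C^1(0,\infty)$ and $X$, $X'$, $X/x$ are bounded.*

*Proof.* Define $X_*$ by either of the equivalent relations

$$
pX_*=\int_0^x(B-\langle B\rangle)\,p,\qquad p\,(1-X_*)=\int_0^x(A-\langle A\rangle)\,p .
$$

Both integrals are non-negative, because $A$ and $B$ decrease. So $0\leq X_*\leq1$. The first relation gives $X_*=O(x)$ at the origin. It also gives $X_*'=B-\langle B\rangle-X_*p'/p$, which is bounded. Hence $X_*$ is allowed in Eq. (15).

Differentiating once more,

$$
(pX_*')'=p\,\big[\,|A'|X_*-|B'|(1-X_*)\,\big].
$$

Multiply by an allowed function $H$ and integrate by parts. The boundary terms vanish with $p$, and we obtain

$$
\big\langle|A'|X_*H-|B'|(1-X_*)H+X_*'H'\big\rangle=0 .
$$

So $X_*$ minimises the convex quadratic functional in Eq. (15). Taking $H=X_*$, the minimum equals

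$$
\big\langle|B'|(1-X_*)\big\rangle=-\int_0^\infty dx\,B'\int_0^x(A-\langle A\rangle)\,p=\mathrm{Cov}(A,B).\qquad∎
$$

The second tool is a one-dimensional variant of Caffarelli's contraction theorem [16].

**Lemma 7.** *Let $p$ and $\tilde p$ belong to admissible triples $(k,\varphi,\psi)$ and $(\tilde k,0,\chi\circ T)$. Here $T$ is the increasing map carrying $\tilde p$ to $p$, and $\chi$ is either $\psi$ or $0$. If $T(x)\leq x$ for all $x$, then $\mathcal C\geq\tilde{\mathcal C}$.*

*Proof.* Let $x(u)$ and $\tilde x(u)$, $0<u<1$, be the two quantile functions, so that $x(u)=T(\tilde x(u))$. Put $h=a+b$ and

$$
J(u)=p(x(u))-\tilde p(\tilde x(u)).
$$

Then $J$ tends to zero at $u=0$ and $u=1$. Using $x'=1/p(x)$ and $\tilde x'=1/\tilde p(\tilde x)$, we find

$$
J'=h(x)-h(\tilde x)+\tilde k-k-(\varphi+\psi-\chi)(x). \tag{16}
$$

Suppose that $J<0$ on some maximal interval. There $x'>\tilde x'>0$. Since $h$ is decreasing and convex and $x\leq\tilde x$, we also have $|h'(x)|\geq|h'(\tilde x)|$. Hence $h(x)-h(\tilde x)$ decreases. By Eq. (16), $J$ is then concave on this interval. As it vanishes at both ends it cannot be negative, a contradiction.

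Thus $J\geq0$, which means $T'\leq1$. Together with $T(x)\leq x$ this gives

$$
|\tilde A'|\leq|A'|\circ T,\qquad |\tilde B'|=\frac d{(1+x)^2}+(\chi'\circ T)\,T'\leq|B'|\circ T .
$$

Now use $X_*\circ T$ as a trial function in Eq. (15) for $\tilde p$. Each of the three terms is at most the corresponding term for $p$. ∎

*Proof of Lemma 5.* For $t>\tilde t$ the ratio $p_t/p_{\tilde t}$ decreases, so the map carrying $p_{\tilde t}$ to $p_t$ satisfies $T(x)\leq x$. Lemma 7 gives $C_2(t)\geq C_2(\tilde t)$. For the second assertion we distinguish three cases.

*(i) The case $\beta\leq1$.* The normalisation integral of $p_t$ takes every value in $(0,\infty)$. We can therefore choose $t>0$ so that $r=p/p_t$ has $r(0)=1$.

The function $r$ is log-concave, and $\ln r(x)\leq(t-k)x$. Since $\int rp_t=1$, we must have $t\geq k$. Moreover $r\geq1$ on an initial interval and $r\leq1$ beyond it. So the map carrying $p_t$ to $p$ satisfies $T(x)\leq x$, and Lemma 7 with $\chi=0$ gives $\mathcal C\geq C_2(t)$.

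From $1-1/r\leq\ln r$ we get

$$
\langle a\rangle-\langle a\rangle_t=\beta\Big\langle\frac{1-1/r}x\Big\rangle\leq\beta(t-k)\leq t-k .
$$

Hence $\mathcal Y\leq k+\langle a\rangle\leq Y_2(t)$.

*(ii) The case $\beta>1$ with $\varphi=0$.* Now $B=p'/p-a+k$. An integration by parts gives

$$
\mathcal C=\langle-a'\rangle-\mathrm{Var}(a)=\langle a\rangle^2-\Big(1-\frac1\beta\Big)\langle a^2\rangle . \tag{17}
$$

Choose $t$ so that $\langle a\rangle_t=\langle a\rangle$. If $t<k$, then $p/p_t$ would be strictly decreasing, giving $\langle a\rangle>\langle a\rangle_t$. So $t\geq k$, and $\mathcal Y=k+\langle a\rangle\leq Y_2(t)$.

Unless $p=p_t$, log-concavity of $p/p_t$ shows that $\{p>p_t\}$ is an interval $(x_1,x_2)$. The difference $p-p_t$ is orthogonal to $1$ and to the strictly monotone function $a$. It must therefore change sign twice, so $0<x_1<x_2<\infty$. Consequently

$$
\langle a^2\rangle-\langle a^2\rangle_t=\int_0^\infty\big(a-a(x_1)\big)\big(a-a(x_2)\big)(p-p_t)\leq0 .
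$$

Eq. (17) now gives $\mathcal C\geq C_2(t)$.

*(iii) The case $\beta>1$ with general $\varphi$.* We remove $\varphi$ while keeping $\psi$ fixed as a function of the quantile. That is, we construct a density $\tilde p$ with triple $(k,0,\psi\circ T)$, where $T$ carries $\tilde p$ to $p$.

Put $m=k+\langle\psi\rangle$. By Eq. (13), $2m\geq\mathcal Y>0$. Define

$$
\Psi(u)=\psi(x(u))-\langle\psi\rangle,\qquad\Lambda(u)=\int_u^1\Psi .
$$

The function $\Lambda$ is concave, Lipschitz and non-negative, and it vanishes at $0$ and $1$. Over probability densities $q$ with distribution function $Q$, we minimise

$$
\mathcal F[q]=\int_0^\infty q\ln\frac q{p_m}+\int_0^\infty dx\,\Lambda(Q(x)).
$$

This is finite at $q=p_m$. Relative entropy is lower semicontinuous with weakly compact sublevel sets, and the second term is lower semicontinuous by Fatou's lemma. So a minimiser $\tilde p$ exists. Call its distribution function $\tilde Q$.

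Every $q$ of finite relative entropy has a finite mean, because $p_m$ has an exponential moment. Concavity gives $\Lambda(Q)\leq\Lambda(\tilde Q)+\Psi(\tilde Q)(\tilde Q-Q)$. Hence

$$
\mathcal F[q]\leq\int_0^\infty q\ln\frac q{p_me^{-W}}+\mathrm{const},\qquad W(x)=\int_0^x\Psi(\tilde Q),
$$

with equality at $q=\tilde p$. Thus $\tilde p$ also minimises the right-hand side. In particular that side is bounded below, so $p_me^{-W}$ is integrable. The Gibbs variational principle then gives $\tilde p\propto p_me^{-W}$. Since $m+\Psi(\tilde Q)=k+\psi\circ T$, this is the required density, and its triple is admissible.

Next we show that $T(x)\leq x$. Suppose that $x(u_0)>\tilde x(u_0)$ for some $u_0$. As long as $x>\tilde x$, Eq. (16) gives $J'=h(x)-h(\tilde x)-\varphi(x)<0$. Also, $(x-\tilde x)'$ always has the sign of $-J$. There are two possibilities.

- If $J(u_0)\leq0$, then to the right of $u_0$ the difference $x-\tilde x$ keeps growing and $J$ keeps falling. This contradicts $J(1)=0$.
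- If $J(u_0)>0$, then both $x-\tilde x$ and $J$ keep growing as $u$ decreases from $u_0$. This contradicts $J(0)=0$.

So $T(x)\leq x$, and Lemma 7 with $\chi=\psi$ gives $\mathcal C\geq\tilde{\mathcal C}$. As $b$ is decreasing,

$$
\mathcal Y=2k+\langle\psi\rangle_p-\langle b\rangle_p\leq2k+\langle\psi\circ T\rangle_{\tilde p}-\langle b\rangle_{\tilde p}=\tilde{\mathcal Y}.
$$

Applying case (ii) to $\tilde p$ completes the proof of Lemma 5, and with it that of Theorem 1. ∎

**6. *The chGOE at $\nu=0$.*** For $d<0$ the function $v'(\lambda)-d/\lambda$ in Eq. (10) need not increase, so the argument above does not apply. At $\beta=1$, $d=-1/2$ we use Edelman's formula [17] instead. In our normalisation it reads

$$
f_N(s)\propto s^{-1/2}e^{-Ns}\,U\big(\tfrac{N-1}2,-\tfrac12,s\big),
$$

where $U$ is Tricomi's function. For $N\geq2$ this $U$ is the Laplace transform of a positive function, and hence log-convex. Therefore $Y_N/s=N-U'/U$ decreases. Kummer's equation becomes

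$$
sY_N'=Y_N^2+\tfrac32Y_N-\kappa_Ns\,(2Y_N+1)+N(N-1)s^2,\qquad\kappa_N=N-\tfrac12 . \tag{18}
$$

*Proof of Theorem 4.* First let $M<\infty$. Put

$$
D(s)=Y_N(s)-Y_M(cs),\qquad P(s)=Y_N(s)+Y_M(cs).
$$

Subtracting two copies of Eq. (18) gives $D'=KD+sR$, where

$$
K=\frac{P+\frac32}s-\kappa_N-c\kappa_M,
$$

$$
R=(c\kappa_M-\kappa_N)\frac{P+1}s+N(N-1)-c^2M(M-1).
$$

The function $R$ is monotone, because $(P+1)/s$ decreases.

Eq. (7) applies here, since $\beta+d>0$. It shows that $K\to(1+c)/2>0$ and $D=O(s)$ at infinity. Thus $D(s)\exp[-\int_1^sK]$ tends to zero at infinity, and its derivative has the sign of $R$. It follows that $D$ changes sign at most once.

By Eq. (7), $D/s$ tends to $2(\kappa_N-c\kappa_M)$ at the origin and to $N-cM$ at infinity. A change from positive to negative would require $N/M\leq c\leq\kappa_N/\kappa_M$. This is impossible, because $\kappa_N/\kappa_M<N/M$.

Any sign change of $D$ is therefore from negative to positive. Since $s\,\partial_s\ln[f_N(s)/f_M(cs)]=-D$, the ratio is unimodal.

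The densities $f_M$ are decreasing, and their rescaled limit is continuous for $s>0$ [17]. Weak convergence thus implies pointwise convergence, which gives the case $M=\infty$. Finally, the proof of Corollary 2 applies with the roles of the two densities exchanged. ∎

**7. *Conclusions.*** For $d>0$, the surmise of [1] is the broadest first-eigenvalue distribution among all ensembles (1) with $N\geq2$ and a convex potential. Its relative variance is thus the exact maximum over this class, whatever the quark masses. When matched at the origin it bounds the gap probability from above everywhere. In particular, the elementary formulas given in [1] for $\beta=1$, $\nu=2,4$ and for $\beta=4$, $\nu=1,2$ become rigorous one-sided estimates of the microscopic distributions.

Among the classical Gaussian ensembles, the surmise is too broad for $d>0$, exact for $d=0$, and too narrow for $d=-1/2$.

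We have not shown that the Gaussian distributions narrow at every step $N\to N+1$ when $d>0$, nor that the ordering reverses for all $\beta$ and $-1<d<0$. It would also be interesting to know whether the surmise for complex eigenvalues has an extremal property of this kind.
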